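# THE COMPLEXITY OF FINDING A COMPLETE SIMPLEX ON THE COARSEST GRIDS OF A PRODUCT OF UNIT SIMPLICES

Claude

*Autonomous unpublished manuscript*

Van der Laan, Talman and Van der Heyden showed that every labelling of a triangulated product of unit simplices has a complete simplex. We ask how coarse their $Q$ triangulation must be for such a simplex to be easy to find. At grid size 1, $n+1$ label evaluations suffice in dimension $n$. At grid size 1/2 the problem is PPAD-complete on a single simplex, even when all $(n+1)(n+2)/2$ labels are listed in a table. Sperner's form of the problem, in contrast, is polynomial at every fixed grid size. On a cube with grid size 1/2 and labels given by a circuit, the answer depends on the starting point that defines the triangulation. The problem is polynomial if at most one coordinate of that point is off centre, and PPAD-complete otherwise. We obtain a dichotomy for all products of equal simplices with a common grid size, and for all starting points.

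## 1. Introduction

Let $S=S^{n_1}\times\cdots\times S^{n_N}$ be a product of unit simplices, of dimension $n=\sum_j n_j$. The coordinates of factor $j$ are indexed by $I(j)=\{(j,1),\dots,(j,n_j+1)\}$. A labelling $l$ of a triangulation of $S$ gives each vertex an element of $\bigcup_j I(j)$. The support of a simplex $\sigma$ is the set of coordinates that are positive at some vertex of $\sigma$. The simplex is *$j$-complete* if
$$\operatorname{supp}\sigma\cap I(j)\subset l(\sigma),$$
and *complete* if this holds for some $j$.

The generalized Scarf lemma of van der Laan, Talman and Van der Heyden [14, Lemma 2.3], found independently by Freund [10], says that every labelling of every triangulation of $S$ has a complete simplex. The algorithm of [14] finds one in the $Q$ triangulation with grid sizes $1/d_1,\dots,1/d_N$, from any starting grid point $v$.

The older forms of the lemma impose a boundary condition. A labelling of $S^n$ is *Scarf-proper* if $y_{l(y)}=0$ at all boundary vertices $y$, and *Sperner-proper* if $y_{l(y)}>0$ at all vertices. In the latter case one looks for a *completely labelled* simplex, which carries all $n+1$ labels.

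Dropping the boundary condition gives coarse grids a meaning. When $d\le n$, every grid point of $S^n$ is on the boundary, so the artificial boundary labels of the older algorithms ignore the data altogether. A general labelling carries information even when $d=1$. We can therefore ask at which refinement of the grid the search becomes hard.

Papadimitriou [15] introduced the class PPAD and proved that Sperner's problem is complete for it in dimension three. Chen and Deng [3] did so in dimension two. These grids are exponentially fine. Chen, Deng and Teng [4] proved hardness for a discrete fixed point problem on a high-dimensional cube with eight points per side. For another variant, an exponential query bound is known when the side is a sufficiently large constant [1, Theorem 2.1]. For Tucker's antipodal lemma, three points per side give PPA-completeness [8]. All these problems have exponentially many vertices, whose labels are hidden in a circuit or an oracle.

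Hardness with explicit input is known for Scarf's lemma on ordinal bases [12] and for polyhedral versions of Sperner's lemma [13]. There the reduction also designs the polyhedron. When the complex is fixed and only the labels vary, the problem may be easy, as Casetti, Merschen and von Stengel [2] showed for cyclic polytopes.

We show that on a single simplex the first refinement is already hard. The labels can then be tabulated with $O(n^2)$ function evaluations, so the difficulty lies entirely in searching the table. On the cube we obtain hardness with three points per side, while two points per side are easy. Among products of equal simplices with a common grid size below 1, the only easy cases, unless PPAD is polynomial, are cubes of grid size 1/2 started within one grid step of the centre.

The results are stated in §2. We treat one simplex in §3, factors of grid size 1 in §4, the cube in §5, and general products in §6.

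## 2. Theoretical results

We first describe the triangulation. Grid points are the $y\in S$ with all $d_jy_{jh}$ integral. Fix a grid point $v$. Each $x\in S$ determines a unique vector $a(x)$ such that
$$d_j(x_{jh}-v_{jh})=a_{jh}-a_{j,h+1},\qquad \min_h a_{jh}=0, \tag{2.1}$$
where $h$ is read modulo $n_j+1$. For grid points write $y\le y'$ if $a(y)\le a(y')$, and $y\preceq y'$ if $a(y')-a(y)$ is a 0–1 vector. We call $y$ and $y'$ *comparable* if $y\preceq y'$ or $y'\preceq y$.

The simplices of [14, §4] arise by raising distinct coordinates of $a$ by one, in succession. Their faces are exactly the sets of pairwise comparable grid points. We denote this triangulation by $Q(v)$.

For $N=1$, two points are comparable precisely when the entries of $a(y')-a(y)$ differ from each other by at most one. This does not depend on $v$. For $N\ge2$ the triangulation does depend on $v$.

**2.1. DEFINITION.** A *format* is a triple $(S,d,v)$. Factor $j$ is *unrefined* if $d_j=1$, and *refined* otherwise. A refined factor is *centred* if $n_j=1$, $d_j=2$ and $v_j=(\frac12,\frac12)$, and *deep* otherwise. The total dimension of the refined factors is denoted $\nu$.

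Our problem is to find a complete simplex of $Q(v)$. The $n_j$ are given in unary and the $d_j$ in binary. Unless stated otherwise, $l$ is given by a Boolean circuit, or by an oracle when evaluations are counted. A sequence of formats is *constructible* if its $s$th member can be computed in time polynomial in $s$. We prove hardness along prescribed sequences, so that the reduction has no say in the starting point.

**2.2. THEOREM.** *Let $N=1$.*

(i) *For $d=2$ the problem is PPAD-complete, even for Scarf-proper labellings given as a table.*

(ii) *For every fixed $d$, a completely labelled simplex of a Sperner-proper labelling can be found in polynomial time.*

**2.3. THEOREM.** *Let $\gamma$ be the number of grid points in the product of the refined factors, with $\gamma=1$ if there are none. A complete simplex can be found with at most $(n-\nu+1)\gamma^2$ evaluations and $4^{\nu}\operatorname{poly}(n,\gamma)$ further operations. In particular, $n+1$ evaluations suffice when all $d_j=1$.*

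**2.4. THEOREM.** *Let all $n_j=1$ and all $d_j=2$, and let $k$ be the number of factors with $v_j\ne(\frac12,\frac12)$.*

(i) *For $k\le1$ the problem is solvable in polynomial time. It takes at most $N+1$ evaluations if $k=0$, and $O(N^2)$ if $k=1$.*

(ii) *For $k\ge2$, every deterministic algorithm needs $\Omega(2^{N/4})$ evaluations in the worst case. The problem is PPAD-complete on every constructible sequence of such formats whose $s$th member has $N\ge s$.*

**2.5. THEOREM.** *Consider formats that have no centred factor or have at least two deep factors. The problem is PPAD-complete on every constructible sequence of such formats whose $s$th member has $\nu\ge s$.*

**2.6. COROLLARY.** *Consider formats in which all $n_j$ are equal and all $d_j$ are equal. The problem is polynomial if $d_j=1$, or if $n_j=1$, $d_j=2$ and $k\le1$. It is PPAD-complete on every constructible sequence of the remaining formats whose $s$th member has $n\ge s$.*

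PROOF. The first assertion follows from Theorems 2.3 and 2.4. The remaining formats have $\nu=n$ and satisfy the hypothesis of Theorem 2.5. ∎

We settle membership in PPAD once for all formats.

**2.7. LEMMA.** *Finding a complete simplex of $Q(v)$ is in PPAD.*

PROOF. Write $x\in S$ as a convex combination of the vertices of a simplex. Let $\lambda_{jh}(x)$ be the total weight of the vertices labelled $(j,h)$, and put $\Lambda_j=\sum_h\lambda_{jh}$. Then
$$F_{jh}(x)=(1-\Lambda_j(x))x_{jh}+\lambda_{jh}(x)$$
maps $S$ into itself. The weights are obtained by sorting the fractional parts of $a(x)$. Hence $F$ is computable in polynomial time, and its Lipschitz constant is polynomial in $n$ and $D=\max_jd_j$. For such maps, finding a rational $x$ with $\|F(x)-x\|_\infty\le\varepsilon$, with $\varepsilon$ given in binary, is in PPAD [9, §2].

Take $\delta=1/(3ND(n+1))$ and $\varepsilon=\delta^{n+3}$. Since $x$ has at most $n+1$ positive weights, there is a $\theta\in\{\delta,\dots,\delta^{n+2}\}$ with no weight in $(\theta\delta,\theta]$. The vertices of weight above $\theta$ form a nonempty simplex $\tau$.

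Choose $j$ with $\Lambda_j\ge1/N$. If $(j,h)\in\operatorname{supp}\tau$, then $x_{jh}>\theta/D$, and so
$$\lambda_{jh}\ge\Lambda_jx_{jh}-\varepsilon>3(n+1)\theta\delta-\theta\delta>(n+1)\theta\delta .$$
The vertices outside $\tau$ cannot supply this weight. Thus $(j,h)\in l(\tau)$, and $\tau$ is $j$-complete. ∎

## 3. A single unit simplex

Let $N=1$, and take for $v$ the first unit vector $e(1)$. Write a grid point as $(e(i_1)+\dots+e(i_d))/d$ with $i_1\le\dots\le i_d$. For $h\ge2$, $a_h$ counts the entries that are at least $h$. Therefore $y\preceq y'$ if and only if
$$i_1\le i_1'\le i_2\le i_2'\le\dots\le i_d\le i_d'. \tag{3.1}$$

For $d=2$, place the indices in order on a circle. A grid point is then a chord, possibly reduced to a point. By (3.1), *a simplex is a family of pairwise intersecting chords*, a description familiar from [7]. It is complete when every endpoint of its chords is the label of one of them.

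We reduce from Pure-Circuit, due to Deligkas, Fearnley, Hollender and Melissourgos [6]. One must give each node of a circuit, which may have cycles, a value $0$, $1$ or $\bot$. The values 0 and 1 are called pure. Each gate involves distinct nodes and imposes one of the following conditions.

- COPY $x\to w$: if $x$ is pure, then $w=x$.
- NOR $x,x'\to w$: if both inputs are 0, then $w=1$. If some input is 1, then $w=0$.
- PURIFY $x\to w,w'$: some output is pure. If $x$ is pure, then $w=w'=x$.

This problem is PPAD-complete when every node is an output of exactly one gate and an input of exactly one gate [6, Corollary 2.3].

PROOF OF THEOREM 2.2(i). Insert a COPY gate after each output of each NOR and PURIFY gate. Since pure values pass through the new gates, a solution of the new circuit gives one of the old. Let the new circuit have $m$ gates.

*The circle.* Make one *group* for each node, one spare group for each COPY or PURIFY gate, and one further spare group. Table 1 assigns an ordered pair of groups to each gate. These pairs partition all groups except the last spare, so there are $2m+1$ groups.

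List the groups with each pair in consecutive places, and identify the $t$th group with the residue $tm$ modulo $2m+1$. This is a bijection, and each pair takes the form $(g,g+m)$. Give group $g$ two indices $g^0,g^1$, and place the $n+1=4m+2$ indices on the circle in the order $0^0,0^1,1^0,1^1,\dots$.

TABLE 1

| Gate | Pair | Prescribed image $\pi$ and function $\beta$ |
|---|---|---|
| COPY $x\to w$ | (spare $g$, $x$) | $\pi(g)=w$, $\beta_g(b,c)=c$ |
| NOR $x,x'\to w$ | $(x,x')$ | $\pi(x)=w$, $\beta_x(b,c)=(1-b)(1-c)$ |
| PURIFY $x\to w,w'$ | (spare $g$, $x$) | $\pi(g)=w$, $\beta_g(b,c)=c$; $\pi(x)=w'$, $\beta_x(b,c)=b$ |

The table defines an injective partial map $\pi$ on the groups. It has no cycle. Indeed, a spare is never an image, and the image of a node is the input of a COPY gate, where $\pi$ is undefined. By concatenating its paths, extend $\pi$ to a single cycle through all groups.

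*The labels.* Every chord has the form $\{g^b,(g+r)^c\}$ with $0\le r\le m$, where we take $b\le c$ if $r=0$. The *owner* $g$ and the *span* $r$ are unique. Give the chord the label
$$\pi(g)^{\beta_g(b,c)}\ \text{ if } r=m \text{ and } \beta_g \text{ is prescribed},\qquad \pi(g)^{1-c}\ \text{ otherwise}.$$

To see that this is Scarf-proper, note first that $\pi(g)\ne g$. In the second case the label also differs from $(g+r)^c$. In the first case we check that $\pi(g)\ne g+m$. If $g$ is first in its pair, this holds because the nodes of a gate are distinct. If $g$ is the input of a PURIFY gate, then $g+m$ is a spare or an input of a NOR gate, whereas $\pi(g)$ is the input of a COPY gate.

*The complete simplices.* Let $\sigma$ be complete, and put $X(g)=\{b: g^b\in\operatorname{supp}\sigma\}$. If $X(\pi(g))\ne\varnothing$, then completeness forces $g$ to own a chord of $\sigma$, so $X(g)\ne\varnothing$. Since $\pi$ is a single cycle, every $X(g)$ is nonempty and every group owns a chord of $\sigma$.

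Suppose that a chord of $\sigma$ has owner $g$ and span $r<m$. Its ends lie in the groups $g,\dots,g+r$. A chord of $\sigma$ owned by $g+r+1$ has its ends in the groups $g+r+1,\dots,g+r+1+m$. These arcs are disjoint because $r+1+m\le2m$. The two chords then fail to meet, a contradiction.

Thus all chords of $\sigma$ have span $m$. Whenever $\beta_g$ is prescribed, completeness gives
$$X(\pi(g))\subset\{\beta_g(b,c):\{g^b,(g+m)^c\}\in\sigma\}. \tag{3.2}$$
On the right, $b\in X(g)$ and $c\in X(g+m)$. Give node $x$ the value $b$ if $X(x)=\{b\}$, and $\bot$ otherwise. By (3.2), all conditions concerning pure inputs hold.

It remains to show that a gate PURIFY $x\to w,w'$ has a pure output. Its spare is $x-m=x+m+1$. If $1\in X(w')$ and $0\in X(w)$, then (3.2) puts in $\sigma$ two chords
$$\{x^1,(x+m)^c\}\quad\text{and}\quad\{(x+m+1)^b,x^0\}.$$
Their four ends are distinct and occur on the circle in the order displayed, so the chords are disjoint. This is impossible. Hence $X(w)$ and $X(w')$ are not both $\{0,1\}$, and we have solved the circuit. ∎

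PROOF OF THEOREM 2.2(ii). By (3.1), an $n$-simplex is specified by breakpoints $1=b_0\le\dots\le b_d=n+1$ and a walk from $(b_0,\dots,b_{d-1})$ to $(b_1,\dots,b_d)$ that raises one entry by one at each step. Under a Sperner-proper labelling, an index $h$ with $b_{r-1}<h<b_r$ can occur as a label only while $i_r=h$.

Fix the breakpoints. A state consists of the current tuple and a record of which of $b_0,\dots,b_d,i_1,\dots,i_d$ have occurred as labels. Allow an entry to leave an index that is not a breakpoint only if that index has occurred. Accept at the last tuple if all breakpoints have occurred. The accepting walks are exactly the completely labelled simplices. Over all choices of breakpoints there are at most $2^{2d+1}(n+1)^{2d-1}$ states, so a graph search finds one. ∎

## 4. An algorithm for unrefined factors

We prove Theorem 2.3. Renumber each unrefined factor cyclically so that $v_j=e(1)$. Its grid points $e(1),\dots,e(n_j+1)$ are then linearly ordered by $\preceq$. Write a grid point of $S$ as $(x,z)$. Here $x$ belongs to the product $S'$ of the refined factors, and $z_j\in\{1,\dots,n_j+1\}$ is the position in the unrefined factor $j$.

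For grid points $x\preceq x'$ of $S'$, the *interval* $[x,x']$ consists of the grid points $u$ with $x\le u\le x'$. There are at most $\gamma^2$ intervals. A $\le$-chain of grid points of $S$ whose first components lie in one interval is a simplex.

We process each interval $K=[x,x']$ after all its proper subintervals. We maintain a point $(x',z)$ and, for each unrefined $j$, a chain $C_j$ of $z_j-1$ points. These points are $\le(x',z)$, have their first components in $K$, and have labels in $I(j)$. The $r$th of them has position $r$ in factor $j$.

*Step 0* [Initialization for $K$]. Let $z$ be the componentwise maximum of $(1,\dots,1)$ and the vectors stored for the proper subintervals of $K$. If $z_j=1$, let $C_j$ be empty. Otherwise copy $C_j$ from a subinterval that attains the maximum in coordinate $j$.

*Step 1* [Evaluation]. Compute $l(x',z)$. If it belongs to an unrefined factor $j$, go to Step 2. Otherwise store $y(K)=(x',z)$ and the chains. Then take the next interval, or go to Step 3 if none remains.

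*Step 2* [Advance]. Append $(x',z)$ to $C_j$. If $z_j\le n_j$, raise $z_j$ by one and return to Step 1. Otherwise let $(j,\varphi(r))$ be the label of the $r$th point of $C_j$, for $r=1,\dots,n_j+1$. Find a cycle of $\varphi$, output the corresponding points, and stop.

*Step 3* [Search]. Find intervals $K_1\subset\dots\subset K_t$ for which $y(K_1),\dots,y(K_t)$ form a complete simplex.

PROOF OF THEOREM 2.3. Steps 0–2 preserve the stated properties of the chains. An output of Step 2 is a simplex whose support in factor $j$ equals its label set, so it is $j$-complete. Each interval requires at most $n-\nu+1$ evaluations. If $\nu=0$, there is one interval and the algorithm must stop in Step 2.

Suppose that Step 3 is reached. Step 0 ensures that $K'\subset K$ implies $y(K')\le y(K)$. Hence nested intervals always give a simplex.

For a simplex $\rho$ of the triangulation of $S'$, put $K_\rho=[\min\rho,\max\rho]$, and give the barycentre of $\rho$ the label $l(y(K_\rho))$. Apply the generalized Scarf lemma to the barycentric subdivision. It gives simplices $\rho_1\subset\dots\subset\rho_t$ and a refined factor $j$ such that the labels of the points $y(K_{\rho_i})$ include $\operatorname{supp}\rho_t\cap I(j)$. The first component of each of these points is a vertex of $\rho_t$. They therefore form a $j$-complete simplex, and Step 3 has a solution.

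To find one, try every refined $j$ and every nonempty $J\subset I(j)$. Keep the intervals $K$ for which the support of $y(K)$ in factor $j$ lies in $J$. A nested sequence whose labels cover $J$ is found by graph search on pairs consisting of an interval and the subset of $J$ collected so far. This takes $4^\nu\operatorname{poly}(n,\gamma)$ operations. ∎

## 5. The starting point on the cube

When $n_j=1$, the grid of factor $j$ is a path whose edges $\preceq$ directs away from $v_j$. Its two labels point to its two ends.

It is convenient to allow arbitrary paths $P_1,\dots,P_N$ with directed edges, each with a first and a last vertex. In their product, $y\preceq y'$ means that for each $j$ either $y_j=y_j'$ or $y_j\to y_j'$ is an edge. The labels are $\pm1,\dots,\pm N$. A *conflict* is either of the following:

- a point labelled $+j$ at the last vertex of $P_j$, or labelled $-j$ at the first;
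- two comparable points with opposite labels.

In a product of segments, every conflict is a complete simplex and every complete simplex contains a conflict. Reversing a path and exchanging its two labels does not change the problem. With grid size 1/2, a factor is
$$V:\ -1\leftarrow0\rightarrow1\quad\text{if centred},\qquad M:\ 0\to1\to2\quad\text{otherwise}.$$

PROOF OF THEOREM 2.4(i). We halt as soon as the evaluated points contain a conflict, and so assume below that they do not.

Call $y$ *certified* if, for each centred $j$ with $y_j\ne0$, some evaluated point $y'\preceq y$ has label $y_j\cdot j$. Such a certificate has $y_j'=0$, since it is not a conflict.

Suppose that a certified point $y$ is evaluated and has label $\epsilon j$, where $j$ is centred and $\epsilon=\pm1$. Then $y_j=0$: otherwise $y$ is a conflict, alone or with its certificate. Setting coordinate $j$ to $\epsilon$ gives a certified point $y^+$. We call the repetition of this step *climbing*. If $k=0$, climbing from the centre must reveal a conflict within $N+1$ evaluations.

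Let $k=1$ and $P_1=M$. We call $y_1$ the layer of $y$. Within $N$ evaluations, any climb ends at a point labelled $\pm1$. A *route* is a sequence of certified points in layer 1, each obtained from its predecessor by changing one zero coordinate, that ends at an evaluated point labelled $\pm1$. This label is the *sign* of the route.

We first find routes of both signs beginning at $(1,\mathbf0)$. Climb from $(0,\mathbf0)$. The final label is $+1$, since $-1$ in layer 0 is a conflict. Shift the visited points to layer 1, where they remain certified, and climb from the last of them. The new final point is comparable with the earlier one, so this route is positive.

Next climb from $(1,\mathbf0)$ itself. The end of this route has certificates in layer 1, so its shift to layer 2 is certified. Climbing from there ends with label $-1$, at a point comparable with the end of the route. This route is therefore negative.

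Now suppose that routes of opposite signs begin at $u$, and evaluate $u$. Since $u$ is comparable with both ends, its label is $\epsilon j$ for a centred $j$. Let $w$ and $w'$ be the second points of the routes. We have $w_j\ne-\epsilon$, because a certificate for that coordinate would be $\preceq u$ and would conflict with $u$. The same holds for $w'$.

Setting coordinate $j$ of $w$ and $w'$ to $\epsilon$ thus gives certified points $\bar w$ and $\bar w'$. Climb from both. If the sign reached from $\bar w$ differs from that of the old route through $w$, then routes of opposite signs begin at $w$. The same applies to $w'$. If neither case occurs, the two climbs have opposite signs, and they give routes of opposite signs beginning at $u^+$.

In each case the common beginning gains a nonzero coordinate, at a cost of at most $2N+1$ evaluations. A conflict must therefore appear within $N$ rounds. ∎

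For the lower bound we fold long paths into many short ones. The idea is that of the snake embedding in [4]. Here the directions of the edges keep the folds apart.

Say that a list of paths *simulates* another if the following holds, whatever further paths are appended to both lists. Each labelling of the second product yields a labelling of the first, each new label needs at most one old label, and each new conflict yields an old conflict. All translations below take polynomial time, with vertices written in binary.

Let $E$ be the path $0\leftarrow1$. For even $L$, let $Z_L$ be the path on $0,\dots,L$ with every edge directed from its even end to its odd end.

**5.1. LEMMA.** (i) *A path simulates each of its subpaths, and also the empty list.* (ii) *$(M,E)$ simulates $Z_2$, and it simulates $V$.* (iii) *$(Z_L,V)$ simulates $Z_{2L}$.*

PROOF. Write $\pm P$ for the two labels of a path $P$.

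(i) Keep the labels over the subpath. Use $+P$ before it and $-P$ after it. A new label can conflict only with an old label that points out of the subpath at one of its ends, and that is already an old conflict. For the empty list, take as subpath a single vertex, over which $\pm P$ is not used.

(ii), (iii) Let $(P,H)$ be the given pair. Define $R\subset P\times H$ as follows. Over an odd $p$, it contains all of $H$. Over an even $p$, it contains only the first vertex of $H$ if $p\equiv0\pmod4$, and only the last if $p\equiv2\pmod4$. For $(M,E)$ it is the path
$$(0,0)\to(1,0)\leftarrow(1,1)\to(2,1),$$
which contains $Z_2$ and $V$. For $(Z_L,V)$ it is
$$(0,-1)\to(1,-1)\leftarrow(1,0)\to(1,1)\leftarrow(2,1)\to\cdots,$$
which is $Z_{2L}$. In both cases, two nonconsecutive points of $R$ either differ by at least two in a coordinate or have their two coordinates directed oppositely. Hence they are incomparable.

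Over $R$, replace $\pm R$ by $\pm P$ and keep the other labels. Every remaining point has even $p$. Give it the label $\pm H$ that points towards the point of $R$ over $p$. None of these points is a conflict. Two of them with opposite labels lie over different even vertices, so they are incomparable. The labels $\pm H$ occur nowhere else.

Finally, the only points of $R$ over the ends of $P$ are the corresponding ends of $R$. Thus every new conflict is an old one, and $(P,H)$ simulates $R$. ∎

PROOF OF THEOREM 2.4(ii). We may assume $N\ge12$. Every factor contains $E$ up to reversal. Hence two factors $M$, together with any two other factors, simulate $(Z_2,Z_2)$. Any pair of the remaining factors simulates $V$, by part (i) of the lemma if the pair contains $V$, and by part (ii) otherwise. Apply part (iii) $\lfloor N/4\rfloor-1$ times to each copy of $Z_2$, and discard the unused factors. After $O(N)$ simulations we obtain
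$$(Z_L,Z_L),\qquad L=2^{\lfloor N/4\rfloor}. \tag{5.1}$$

In the planar Sperner problem of side $W$, the integer points $p\ge0$ with $p_1+p_2\le W$ have colours $0,1,2$. Colour $i\in\{1,2\}$ is forbidden where $p_i=0$, and colour 0 where $p_1+p_2=W$. One seeks a three-coloured triangle of the standard subdivision. This problem is PPAD-complete [3], and it needs $\Omega(W)$ deterministic evaluations [5]; see also [11]. We reduce it to (5.1) whenever $8W\le L$. By Lemma 5.1(i), we may take $L=8W$.

Extend the subdivision to $[0,W]^2$ and give the new points colour 1. This adds no three-coloured triangle. Represent the colours $0,1,2$ by $(1,1)$, $(-1,0)$, $(0,-1)$, and interpolate linearly to obtain a map $f$. It has the following properties:

- $f_i\ge0$ where $p_i=0$, and $f_i\le0$ where $p_i=W$;
- its partial derivatives are at most 2 in absolute value;
- $\|f\|_\infty\ge1/3$ on every triangle that misses a colour.

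Label $u\in\{0,\dots,L\}^2$ by the index and sign of a coordinate of $f(u/8)$ of largest absolute value. At a one-point conflict, $f=0$. At a two-point conflict, the relevant coordinates of $f$ have weakly opposite signs and differ by at most $1/2$. So $\|f\|_\infty\le1/4$ at one of the two points. In either case we have located a three-coloured triangle. Both assertions follow, using Lemma 2.7 for membership. ∎

## 6. General products of unit simplices

To prove Theorem 2.5, we place one of the two hard problems in a face of $S$.

**6.1. LEMMA.** *Let $F=F_1\times\dots\times F_N$ be a face of $S$, and let $J_j\subset I(j)$ index the vertices of $F_j$. Any labelling of the grid of $F$ by elements of $\bigcup_jJ_j$ extends to $S$ so that every complete simplex has a complete face in $F$.*

PROOF. Give $y\notin F$ the label $\min J_j$, where $j$ is the first index with $y_j\notin F_j$. Let $\sigma$ be $j$-complete. No label in $I(j)\setminus J_j$ is used, so every vertex of $\sigma$ has $y_j\in F_j$. Its vertices with labels in $I(j)$ therefore lie in $F$, and they form a $j$-complete face. ∎

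**6.2. LEMMA.** *Every deep factor has an edge whose grid contains the path $M$.*

PROOF. Suppress $j$, and consider the edge joining $e(h-1)$ and $e(h)$. On this edge, (2.1) gives $a_{h+1}\le a_{h+2}\le\dots\le a_{h-1}$, with constant differences, and $a_h-a_{h+1}=d(y_h-v_h)$.

If $y_h\ge v_h$, raising $y_h$ by $1/d$ raises $a_h$ alone by one. If $y_h\le v_h$, lowering $y_h$ by $1/d$ raises every other entry by one. The grid of the edge is thus a path directed away from its point with $y_h=v_h$. It contains $M$ unless $d=2$ and $v_h=1/2$. If this exception occurs for every $h$, the factor is centred. ∎

PROOF OF THEOREM 2.5. Given an instance of a problem in PPAD, reduce it both to an instance of Theorem 2.2(i), of dimension $n_0$, and to a planar Sperner instance of side $W$. Take the $s$th format, where
$$\sqrt s=\max\{n_0,\ 4\lceil\log_2W\rceil+12\}.$$
Since $\nu\ge s$, one of two cases holds.

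(a) *Some refined factor has dimension at least $\sqrt s$.* By Lemma 6.1 we may restrict this factor to a face of dimension $n_0$, and all other factors to vertices. By (3.1), the induced triangulation is the $Q$ triangulation of $S^{n_0}$, with some $d\ge2$.

The map $y\mapsto(dy-(d-2)e(1))/2$ identifies the corner $dy_1\ge d-2$ with the triangulation of grid size 1/2. Put the given labelling on this corner, and label all other points 1. A complete simplex inside the corner solves the given instance.

Suppose that a complete simplex $\sigma$ has a vertex outside the corner. Since $dy_1$ varies by at most one on $\sigma$, its vertices in the corner have $dy_1=d-2$. Their images therefore do not have 1 in their support. All indices of the nonempty set $\operatorname{supp}\sigma\setminus\{1\}$ must be labels of these vertices. So their images again solve the given instance.

(b) *There are at least $\sqrt s$ refined factors.* By hypothesis, at least two of them are deep. Use Lemma 6.1 to restrict each unrefined factor to a vertex and each deep factor to the edge supplied by Lemma 6.2. By Lemma 5.1(i), the resulting paths simulate a list of at least $\sqrt s$ paths $M$ and $V$, of which at least two are $M$. The proof of Theorem 2.4(ii) embeds the Sperner instance in their product.

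Lemma 2.7 completes the proof. ∎

For the formats of Theorem 2.5 with bounded $d_j$, the relevant size is thus $\nu$. The problem is polynomial when $\nu=O(\log n)$, by Theorem 2.3, and PPAD-complete along constructible sequences with $\nu\ge s$. We have not classified all products of unequal factors. In particular, our results leave open the case of many centred factors together with exactly one deep factor of small dimension greater than one.

## References

[1] Bernasconi, M., Castiglioni, M., Celli, A. and Hollender, A. (2026). Min-Max Optimization Requires Exponentially Many Queries. arXiv:2605.13806.

[2] Casetti, M. M., Merschen, J. and von Stengel, B. (2010). Finding Gale Strings. *Electron. Notes Discrete Math.* **36** 1065–1072.

[3] Chen, X. and Deng, X. (2009). On the Complexity of 2D Discrete Fixed Point Problem. *Theoret. Comput. Sci.* **410** 4448–4456.

[4] Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the Complexity of Computing Two-Player Nash Equilibria. *J. ACM* **56**, Article 14.

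[5] Crescenzi, P. and Silvestri, R. (1998). Sperner's Lemma and Robust Machines. *Comput. Complexity* **7** 163–173.

[6] Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022). Pure-Circuit: Strong Inapproximability for PPAD. *Proc. 63rd FOCS*; arXiv:2209.15149.

[7] De Loera, J. A., Sturmfels, B. and Thomas, R. R. (1995). Gröbner Bases and Triangulations of the Second Hypersimplex. *Combinatorica* **15** 409–424.

[8] Deng, X., Feng, Z. and Kulkarni, R. (2017). Octahedral Tucker is PPA-Complete. ECCC Report TR17-118.

[9] Etessami, K. and Yannakakis, M. (2010). On the Complexity of Nash Equilibria and Other Fixed Points. *SIAM J. Comput.* **39** 2531–2597.

[10] Freund, R. M. (1986). Combinatorial Theorems on the Simplotope that Generalize Results on the Simplex and Cube. *Math. Oper. Res.* **11** 169–179.

[11] Friedl, K., Ivanyos, G., Santha, M. and Verhoeven, Y. F. (2005). On the Black-Box Complexity of Sperner's Lemma. arXiv:quant-ph/0505185.

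[12] Kintali, S., Poplawski, L. J., Rajaraman, R., Sundaram, R. and Teng, S.-H. (2013). Reducibility among Fractional Stability Problems. *SIAM J. Comput.* **42** 2063–2113.

[13] Király, T. and Pap, J. (2013). PPAD-Completeness of Polyhedral Versions of Sperner's Lemma. *Discrete Math.* **313** 1594–1599.

[14] van der Laan, G., Talman, A. J. J. and Van der Heyden, L. (1987). Simplicial Variable Dimension Algorithms for Solving the Nonlinear Complementarity Problem on a Product of Unit Simplices Using a General Labelling. *Math. Oper. Res.* **12** 377–397.

[15] Papadimitriou, C. H. (1994). On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence. *J. Comput. System Sci.* **48** 498–532.
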